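# Worst-Case Resolution of Change-Point Detection via the Ball Detection Function: Three Rates Determined by Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ball detection function compares the two sides of a candidate change-point on balls drawn from the pooled sequence, so a short segment contributes few of the balls. We ask how short a segment it can still detect. We consider $T$ independent observations whose final segment has a new law, and take the worst case over all pairs of laws with Ball divergence at least a fixed $\epsilon\in(0,1/30]$. With a distribution-free threshold of order $\log T$, the required length in any separable metric space has one of three orders:
$$\log T,\qquad (T\log T)^{1/2},\qquad (T^2\log T)^{1/3}.$$
In Euclidean spaces and on spheres, these occur in dimension one, in dimension two, and in every higher dimension, respectively. In Euclidean dimension at least three we also find the sharp constant. In Euclidean spaces and on spheres no other deterministic threshold improves the order: below it there are changes for which, with probability tending to one, the scan statistic and its maximizer equal those of a coupled sequence with no change. A scan over balanced windows needs only order $\epsilon^{-1}\log T$ observations per segment in every separable metric space.

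**Keywords:** Ball divergence; Change-point detection; Imbalanced samples; Metric ranks; Scan statistic.

## 1. Introduction

A change-point procedure is often judged by the shortest segment it can resolve. This matters most at the end of a sequence, where a few recent observations must be compared with a long history. For non-Euclidean data the comparison usually relies on distances alone, and it is not obvious that a statistic which works for balanced samples keeps its power there.

Several distance-based methods are available. Matteson and James (2014) combined the energy distance with a divisive search. Pan et al. (2018) introduced the Ball divergence, which draws the same total weight of balls from each of two samples, and proved consistency without a condition on the ratio of the sample sizes. Banerjee and Ghosh (2022) obtained a uniform version for Euclidean data: their permutation test has high power once the divergence exceeds a large multiple of the reciprocal of the smaller sample size. They also mentioned a version based on pooled balls, which they set aside to save computation.

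Wang et al. (2018) made pooled balls the basis of a change-point method. They introduced a Ball divergence $D_\alpha$ with a scale parameter $\alpha$, the fraction of observations before the split, and built the Ball detection function from it. They stated that their procedure tolerates imbalance because $D_\alpha$ separates probability measures on a finite-dimensional Banach space for every $\alpha\in[0,1]$, and they gave consistency results for fixed laws. Wang et al. (2024) extended such one-sided identification to directionally limited metric spaces. Dubey and Zheng (2023) developed a related scan with pooled centres and proved power under local alternatives, assuming that both segments occupy a fixed fraction of the sequence. To our knowledge, no uniform guarantee or lower bound is known for the Ball detection function when that fraction tends to zero.

We therefore ask what the scale parameter costs. If the ordinary Ball divergence between the two laws is at least $\epsilon$, how many observations after the change does the Ball detection function need? For independent observations and fixed $\epsilon\le 1/30$, the worst-case answer in $\mathbb R^d$ and on the sphere $\mathbb S^d$ is of order
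$$T^{1-1/m}(\log T)^{1/m},\qquad m=\min(d,3).$$
This is not a failure of identification, which holds in all these spaces. The laws that are hard to detect vary with $T$, so the statements of Wang et al. (2018) for fixed laws are not contradicted.

Our contribution has three parts. First, we attach an index $m\in\{1,2,3\}$ to every separable metric space and compute it for Euclidean spaces, spheres and all normed planes. Second, we determine the power of the scan, and show that in $\mathbb R^d$ and $\mathbb S^d$ the loss persists under every deterministic threshold. Third, we show that balanced windows remove it.

Section 2 reviews the Ball detection function and develops the index. Section 3 treats detection and localization. Section 4 concludes, and the proofs are in the Appendix.

## 2. Ball Divergence under Imbalance

### 2.1 Review of the Ball Detection Function

Let $(A,\rho)$ be a separable metric space with at least two points. Write $B_{uv}$ for the closed ball with centre $u$ and radius $\rho(u,v)$. For Borel probabilities $\mu,\nu$, put $\Delta=\mu-\nu$ and
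$$J(P,Q)=\iint \Delta(B_{uv})^2\,P(du)\,Q(dv).$$

**Definition 2.1.1** (Pan et al., 2018; Wang et al., 2018). The Ball divergence is $D=J(\mu,\mu)+J(\nu,\nu)$. The Ball divergence with scale parameter $\alpha\in[0,1]$ is $D_\alpha=J(\omega_\alpha,\omega_\alpha)$, where $\omega_\alpha=\alpha\mu+(1-\alpha)\nu$.

Thus $D=D_1+D_0$. With $D_\times=J(\mu,\nu)+J(\nu,\mu)$,
$$D_{1-\gamma}=(1-\gamma)^2D_1+\gamma(1-\gamma)D_\times+\gamma^2D_0. \tag{1}$$

For observations $Z_1,\dots,Z_T$, let $B_{ij}=B_{Z_iZ_j}$ and $c_{ij}(t)=I(Z_t\in B_{ij})$. For $0<M<L\le T$, the Ball detection function in sample is
$$V(M,L)=\frac{M(L-M)}{L^3}\sum_{i,j\le L}\Big\{\frac1M\sum_{t\le M}c_{ij}(t)-\frac1{L-M}\sum_{M<t\le L}c_{ij}(t)\Big\}^2 .$$
Following equation (4) of Wang et al. (2018), we study $\hat V=\max_{M<L}V(M,L)$ and its maximizer $(\hat M,\hat L)$, with ties broken lexicographically. This is the first step of their hierarchical algorithm, without a minimum segment size.

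### 2.2 Imbalance Index

Fix $\epsilon\in(0,1/30]$ throughout. Let $\mathcal P_\epsilon$ be the set of pairs $(\mu,\nu)$ on $A$ with $D\ge\epsilon$. For $0<\gamma\le1/2$, the weakest signal from a segment of relative length $\gamma$ is
$$\Phi(\gamma)=\inf_{\mathcal P_\epsilon}D_{1-\gamma}.$$

**Definition 2.2.1.** With infima over $\mathcal P_\epsilon$, the *imbalance index* of $A$ is

- $m=1$ if $\inf D_1>0$;
- $m=2$ if $\inf D_1=0<\inf(D_1+D_\times)$;
- $m=3$ if $\inf(D_1+D_\times)=0$.

Since $D_0,D_1\le1$ and $D_\times\le2$, equation (1) gives a constant $c=c(A,\epsilon)>0$ such that
$$c\,\gamma^{m-1}\le\Phi(\gamma)\le2\gamma^{m-1}. \tag{2}$$

**Example 2.2.1.** Give $n+1$ points the discrete metric. Let $\mu$ be uniform on $n$ of them and let $\nu$ be the point mass at the last. Every ball of positive radius through a point is the whole space, so $D_1=n^{-3}$, $D_\times=0$ and $D_0=1$. Hence a countably infinite discrete space has index 3. Essentially only balls defined by two post-change observations reveal this change.

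### 2.3 Imbalance Index and Dimension

The example uses many equidistant points, which no fixed Euclidean space contains. The next theorem shows that the same loss nevertheless occurs in $\mathbb R^3$. Spheres carry the geodesic distance.

**Theorem 2.3.1.** Let $0<\epsilon\le1/30$.

(i) The spaces $\mathbb R^d$ and $\mathbb S^d$ have index $\min(d,3)$.

(ii) A separable Banach space has index 1 if and only if it is one-dimensional. It has index 3 if it is not strictly convex or if it contains Euclidean $\mathbb R^3$ isometrically. A strictly convex normed plane has index 2.

(iii) In $\mathbb R^d$ with $d\ge3$, $\Phi(\gamma)=\gamma^2\epsilon$. In $\mathbb R^d$ with $d\ge2$, the infimum of $D_{1-\gamma}$ over pairs in $\mathcal P_\epsilon$ with Lebesgue densities equals $\gamma\epsilon$.

The hard pairs consist of a short arc and a distant segment, both moved slightly by the change. After the change, the segment occupies a position from which all points of the arc are at almost the same distance. From there, a tiny displacement of the arc reorders all the distances. No pre-change centre sees this.

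In $\mathbb R^3$ the segment can lie on the axis of a circular arc, and the distances are then exactly equal. In the Euclidean plane such exact ties are scarce, because two circles meet in at most two points. The following criterion makes this precise.

**Theorem 2.3.2.** Suppose that, for some integer $s\ge2$, no $s$ spheres of $A$ with distinct centres have $s$ points in common. Then the index of $A$ is at most 2.

The counting step in its proof is of the kind used by Erdős (1946) for repeated distances and by Kővári, Sós and Turán (1954).

## 3. Detection of Short Segments

### 3.1 Power of the Scan

**Assumption 3.1.** The observations are independent. The first $\tau=T-N$ have law $\mu$ and the last $N$ have law $\nu$, where $1\le N=o(T)$. The space and both laws may depend on $T$.

The power is governed by $\Lambda=N\,D_{\tau/T}(\mu,\nu)$.

**Theorem 3.1.1.** For independent and identically distributed observations and $T\ge4$, we have $P(\hat V>9\log T)\le4T^{-2}$. Under Assumption 3.1, the following hold for any deterministic thresholds $\zeta_T\ge10\log T$.

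(i) If $\liminf\Lambda/\zeta_T>1$, then $P(\hat V>\zeta_T)\to1$.

(ii) If $\limsup\Lambda/\zeta_T<1$, then $P(\hat V>\zeta_T)\to0$.

(iii) If $\Lambda/\log T\to\infty$, then $|\hat M-\tau|/N\to0$ in probability.

The theorem applies to arbitrary sequences of pairs, so it holds uniformly. The infimum of $\Lambda$ over $\mathcal P_\epsilon$ is $N\Phi(N/T)$, which by (2) has order $N^m/T^{m-1}$. Together with Theorem 2.3.1(iii), this gives the following result.

**Corollary 3.1.1.** Fix a space $A$ of index $m$ and $\epsilon\in(0,1/30]$. Suppose Assumption 3.1 holds and $\zeta_T\ge10\log T$. There are $0<c<C<\infty$, depending on $A$ and $\epsilon$, such that
$$\inf_{\mathcal P_\epsilon}P(\hat V>\zeta_T)\longrightarrow
\begin{cases}1,& N\ge C\,T^{1-1/m}\zeta_T^{1/m},\\ 0,& N\le c\,T^{1-1/m}\zeta_T^{1/m}.\end{cases}$$
In $\mathbb R^d$ with $d\ge3$, any $c<\epsilon^{-1/3}<C$ will do. For pairs with densities in $\mathbb R^d$, $d\ge2$, the same conclusion holds with $m$ replaced by 2 and any $c<\epsilon^{-1/2}<C$.

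### 3.2 Arbitrary Thresholds

One might blame the loss on a conservative threshold. The next theorem rules this out, even for a threshold chosen with knowledge of the pre-change law.

**Theorem 3.2.1.** Let $A$ be $\mathbb R^d$ or $\mathbb S^d$, let $m=\min(d,3)$, and let $0<\epsilon\le1/30$. There is an absolute constant $c_0>0$ with the following property. If
$$1\le N\le c_0\,T^{1-1/m}(\log T)^{1/m},$$
then there are pairs $(\mu_T,\nu_T)\in\mathcal P_\epsilon$ such that the sequence of Assumption 3.1 can be coupled with an independent and identically distributed sequence from $\mu_T$ so that, with probability tending to one,

- the two sequences have the same $(\hat V,\hat M,\hat L)$, and
- $\hat M<\hat L\le T-T^{0.7}$.

For these pairs, the power at any deterministic threshold differs from the false alarm probability by $o(1)$. Moreover, $|\hat M-\tau|/N\to\infty$ in probability, so the first proposed change-point is wrong however its significance is assessed. By Theorem 3.1.1(iii), the stated order is therefore also the threshold for uniform localization within $o(N)$.

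### 3.3 Balanced Windows

The loss disappears if both sides of the split supply equally many balls. For $1\le n\le\min(M,T-M)$, let $W(M,n)$ be the Ball detection function computed from the window $(M-n,M+n]$ alone and split at $M$. Call the window *significant* if $W(M,n)>9\log T$. Examine the significant windows in order of increasing length, keep each one that is disjoint from those already kept, and report their midpoints.

The search rule is not new. It combines moving sums (Eichinger and Kirch, 2018) with the preference for narrow intervals of Baranowski, Chen and Fryzlewicz (2019). We include it to show that the loss comes from the pooling of unequal segments.

**Theorem 3.3.1.** Let $T\ge4$ independent observations in any separable metric space have $k\ge0$ change-points. Suppose that consecutive laws have $D\ge\epsilon$ and that every segment has length at least $3n_0$, where $n_0=\lceil1200\,\epsilon^{-1}\log T\rceil$. With probability at least $1-5T^{-2}$, the procedure reports exactly $k$ points, one within distance $n_0$ of each change-point.

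The procedure does not use $\epsilon$ or $k$. We have not optimized the constants.

## 4. Conclusion

The scale parameter of the Ball detection function has a worst-case cost that identification theorems cannot detect. For independent data it is a constant factor on the line and the circle. In the plane the required segment length rises to order $(T\log T)^{1/2}$, and in higher Euclidean dimensions to order $(T^2\log T)^{1/3}$.

These are worst-case statements. Our hard pairs in fixed dimension are close in Wasserstein distance although their Ball divergence is bounded below, and a fixed pair with $D_1>0$ needs only order $\log T$ observations. The lower bounds apply to the absolutely regular model of Wang et al. (2018), since it contains independent sequences. We have not proved the upper bounds under dependence, and we have not analysed their bootstrap $p$-value. The index of a general strictly convex space of dimension at least three, which is 2 or 3, also remains to be determined.

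## Appendix A. Proofs for Section 2

Let $F_u$ and $G_u$ be the distribution functions of $\rho(u,\cdot)$ under $\mu$ and $\nu$.

**Lemma A.1.** Any distribution functions $F,G$ satisfy $\sup_r\{F(r)-G(r)\}_+^3\le3\int(F-G)^2\,dF$.

*Proof.* If $G(r)<t<F(r)$, then $F^{-1}(t)\le r$, and so $(F-G)(F^{-1}(t))\ge t-G(r)$. Square and integrate over $t$. ∎

### A.1 The line and the circle have index 1

On the circle, read "interval" as "proper arc". Fix $\eta>0$. Call $u$ *good* if $F_u-G_u\le\eta$ everywhere, and let $\lambda$ be the restriction of $\mu$ to the good points. By Lemma A.1, the other points have $\mu$-mass at most $3D_1/\eta^3$. Define
$$f(z)=\sup\{\lambda(I)-\nu(I): I\text{ an interval},\ \lambda(I)\le z\}.$$
Then $0\le f(z)\le z$. By inner approximation, it suffices to consider compact intervals.

Let $I=[l,r]$ with $0<\lambda(I)\le z$. One closed half of $I$, say the left, has mass at least $\lambda(I)/2$. That half contains a good point $u$ with $\lambda([l,u])\ge\lambda(I)/3$. The set $B=[l,2u-l]\subset I$ is a ball centred at $u$, so $\lambda(B)-\nu(B)\le\eta$. The remainder $I\setminus B$ is an interval of $\lambda$-mass at most $2z/3$. Hence $f(z)\le\eta+f(2z/3)$.

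Iterating $k$ times, we find that every interval satisfies
$$\Delta(I)\le k\eta+(2/3)^k+3D_1/\eta^3.$$
A ball and its complement are each a union of at most two disjoint intervals, and $\Delta(A)=0$. Therefore
$$D\le8\{k\eta+(2/3)^k+3D_1/\eta^3\}^2 .$$
Choose $k$ large and then $\eta$ small. This shows that $D_1\to0$ forces $D\to0$, so $m=1$. ∎

### A.2 Proof of Theorem 2.3.2

For $\eta\in(0,1)$, put $n(\eta)=\lceil2s/\eta\rceil$ and $\theta(\eta)=\{n(\eta)\binom{n(\eta)}{s}\}^{-1}$. We first note the following fact.

(*) If $\lambda$ is a sub-probability whose atoms are smaller than $\theta(\eta)$, then fewer than $n(\eta)$ points are centres of a sphere of $\lambda$-mass greater than $\eta$.

Otherwise, take $n=n(\eta)$ such spheres $S_i$ with distinct centres. At most $(s-1)\binom ns$ points lie on $s$ or more of them. Hence
$$2s<\sum_i\lambda(S_i)\le(s-1)+n(s-1)\binom ns\theta(\eta)=2(s-1),$$
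which is impossible.

Now take a sequence of pairs with $D_1+D_\times\to0$. We must show that $D_0\to0$. Fix $\eta\in(0,1)$, and set
$$\eta'=\eta/n(\eta),\qquad \theta=\min\{\theta(\eta),\theta(\eta'),\eta'/n(\eta')\}.$$
Let $H$ be the set of atoms of $\mu$ with mass at least $\theta$. Let $\tilde\mu,\tilde\nu$ be the restrictions of $\mu,\nu$ to $A\setminus H$, and let $\delta(u)=\sup_r|F_u(r)-G_u(r)|$.

*Step 1: heavy atoms.* Balls of radius zero give $D_1\ge\mu(\{x\})^2\Delta(\{x\})^2$. Since $|H|\le1/\theta$,
$$\sum_{x\in H}|\Delta(\{x\})|\le\sqrt{D_1}/\theta^2=o(1). \tag{3}$$
Lemma A.1, applied in both directions, gives $\int\delta^3d\mu\le3(D_1+D_\times)\to0$. In particular, $\delta=o(1)$ uniformly on $H$.

*Step 2: every atom of $\tilde\nu$ is at most $2\eta'+o(1)$.* If $\tilde\mu(A)\le2\eta'$, this follows from (3). Otherwise, by (*), the points that are centres of a sphere of $\tilde\mu$-mass above $\eta'$ have total $\tilde\mu$-mass at most $\eta'$. The remaining points have $\mu$-mass at least $\eta'$, so one of them, $v$, has $\delta(v)=o(1)$. By (3), every sphere centred at $v$ has $\tilde\nu$-mass at most $\eta'+o(1)$. Every point of $A$ lies on such a sphere.

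*Step 3: exceptional centres.* Let $E$ be the set of centres of spheres with $\tilde\mu$-mass above $\eta$. By (*) and Step 2, $\nu(E\setminus H)\le2\eta+o(1)$.

*Step 4: all other centres.* Put $q(u)=\int(F_u-G_u)^2dF_u$. Since $\int q\,d\nu\le D_\times$, we have $q(u)<\eta^3/3$ outside a set of $\nu$-mass $o(1)$. Take such a $u\notin E$, and suppose the left side of (3) is at most $\eta$. Lemma A.1 gives $F_u-G_u\le\eta$.

We claim that $G_u-F_u\le5\eta$. Let $\tilde F,\tilde G$ be the analogues of $F_u,G_u$ for $\tilde\mu,\tilde\nu$. If the claim fails at $r$, then $\tilde G(r)\ge\tilde F(r)+4\eta$, and so $\tilde F(\infty)\ge\tilde F(r)+3\eta$. Let $r'$ be the least radius with $\tilde F(r')\ge\tilde F(r)+\eta$. The jumps of $\tilde F$ are at most $\eta$, so $\tilde F(r')\le\tilde F(r)+2\eta$. Thus $G_u-F_u\ge\eta$ on $(r,r']$, an interval of $F_u$-mass at least $\eta$. This gives $q(u)\ge\eta^3$, a contradiction.

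Combining the steps, $D_0\le\int\delta^2d\nu\le25\eta^2+2\eta+o(1)$. Since $\eta$ is arbitrary, $D_0\to0$. ∎

### A.3 Two patterns of distance comparisons

Let $\mathcal U=\{\mathsf x,\mathsf y\}\times[0,1]$ be a space of labels, each consisting of a type and a parameter. Let $\pi$ give type $\mathsf y$ probability $p$ and make the parameter independent and uniform. Each label has an unprimed version, used before the change, and a primed version, used after it.

We order points as seen from a centre by assigning them *keys*. From a centre with parameter $s$, a point with parameter $t$ has key

- $|s-t|$ if it has the same type as the centre;
- $2+t$ if it has the other type.

Primes are ignored, with one exception that depends on $\chi\in\{0,1\}$. From a centre $\mathsf y'(s)$, the key of $\mathsf x'(t)$ is $2+\chi t$ and the key of $\mathsf x(t)$ is $4+\chi t$. We call this ordering *pattern $\chi$*.

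A *realization* of pattern $\chi$ in $A$ is a sequence of quadruples of injective curves $x,y,x',y':[0,1]\to A$ with the following property. Draw three independent labels, prime any subset of them, and map them to points $u,v,z$. Then, with probability tending to one along the sequence, $z\in B_{uv}$ holds exactly when the key of $z$ from $u$ is at most that of $v$.

Let $\mu$ be the image of $\pi$ under $(x,y)$ and let $\nu$ be its image under $(x',y')$.

**Lemma A.2.** Put $\beta=p(1-p)^3$. Along a realization, $(D_1,D_\times,D_0)$ tends to $(0,\beta/3,\beta/3)$ if $\chi=1$, and to $(0,0,\beta)$ if $\chi=0$.

*Proof.* For independent $X_1,X_2\sim\mu$ and $Y_1,Y_2\sim\nu$,
$$\Delta(B_{uv})^2=\mathbb E\prod_{l=1}^2\{I(X_l\in B_{uv})-I(Y_l\in B_{uv})\}. \tag{4}$$
Hence each $J$ converges to its value computed from the keys. In that computation, $\Delta(B_{uv})=0$ unless $u$ is of the form $\mathsf y'(s)$ and $v$ has type $\mathsf x$.

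For $\chi=1$, the values at $v=\mathsf x'(t)$ and $v=\mathsf x(t)$ are $-(1-p)t$ and $-(1-p)(1-t)$. For $\chi=0$, they are $-(1-p)$ and $0$. Square these values, integrate over $t$, and multiply by $p(1-p)$. ∎

At $p=1/4$ we have $\beta/3=9/256>1/30$. Thus a realization of pattern 1 gives $m\ge2$, and a realization of pattern 0 gives $m=3$.

**Pattern 0 in $\mathbb R^3$.** Let $\delta\to0$ in
$$x(t)=2(\cos\delta t,\sin\delta t,0),\quad x'(t)=(1-\delta^3)x(t),\quad y(t)=(0,-\delta,t),\quad y'(t)=(0,0,t).$$
Regardless of primes, distances within type $\mathsf x$ are $2\delta|s-t|+O(\delta^3)$, and those within type $\mathsf y$ are $|s-t|+O(\delta)$. The remaining distances are as follows.

- From $x(s)$ or $x'(s)$, the squared distance to $y(t)$ or $y'(t)$ is $4+t^2+O(\delta)$.
- From $y(s)$, the squared distance to $x(t)$ or $x'(t)$ is $4+\delta^2+s^2+4\delta^2t+O(\delta^3)$.
- From $y'(s)$, the squared distances to $x'(t)$ and $x(t)$ are exactly $4(1-\delta^3)^2+s^2$ and $4+s^2$.

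These formulas give the required order.

**Pattern 1 in any normed plane.** Points of differentiability of the norm are dense on the unit circle. There are arbitrarily close such points $e,e'$ with different derivatives $f,f'$. Otherwise, a chain of close points from $e$ to $-e$ would give $f=-f$. Both functionals have norm one and $f(e')>0$, so they are linearly independent. Choose a unit vector $w$ with $f'(w)=0<f(w)$. For $\chi=1$ and small $\eta,\sigma>0$, put
$$y(t)=-(2+t)e,\quad y'(t)=-(2+t)e',\quad x(t)=\eta t(w+\chi\sigma e'),\quad x'(t)=x(t)-2\eta\sigma e'. \tag{5}$$
Regardless of primes, distances within type $\mathsf x$ are $\eta\{|s-t|+O(\sigma)\}$, and those within type $\mathsf y$ are $|s-t|+O(\|e-e'\|)$. The remaining distances are as follows.

- From $x(s)$ or $x'(s)$, the distance to $y(t)$ or $y'(t)$ is $2+t+O(\eta)$.
- From $y(s)$, the distance to $x(t)$ or $x'(t)$ is $2+s+\eta\{tf(w)+O(\sigma)\}+o(\eta)$.
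- From $y'(s)$, the distances to $x'(t)$ and $x(t)$ are $2+s+\eta\sigma(\chi t-2)+o(\eta)$ and $2+s+\eta\sigma\chi t+o(\eta)$.

Let $\eta\to0$, then $\sigma\to0$, and then $\|e-e'\|\to0$. A diagonal sequence is a realization.

**Pattern 0 in a plane that is not strictly convex.** Take a maximal line segment in the unit circle. Choose $e'$ in its relative interior, near an endpoint. Choose a point of differentiability $e$ near that endpoint but outside the segment. Then $f\ne f'$. Use (5) with $\chi=0$. The norm equals $f'$ near $(2+s)e'$, so for small $\eta$ the last two remainders $o(\eta)$ vanish. The required ties are therefore exact.

**Spheres.** Map a Euclidean configuration into $\mathbb S^2$ or $\mathbb S^3$ by $z\mapsto\exp_o(\varrho z)$ and let $\varrho\to0$. Distances divided by $\varrho$ converge uniformly to the Euclidean ones, so strict comparisons are preserved in the limit. In a realization of pattern 1, the comparison of two independent points is strict with probability tending to one. In pattern 0, the only ties of positive probability come, in our construction, from rotation about the third axis, and the exponential map preserves this symmetry. A diagonal sequence therefore realizes pattern 1 in $\mathbb S^2$ and pattern 0 in $\mathbb S^3$.

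### A.4 Proof of Theorem 2.3.1

Realizations persist under isometric embeddings. Section A.3 thus gives all the lower bounds on $m$ in (i) and (ii), and Section A.1 treats dimension one.

In a strictly convex normed plane, three distinct points lie on at most one circle (Martini, Swanepoel and Weiß, 2001). On $\mathbb S^2$, exactly two points are equidistant from three given distinct points. Theorem 2.3.2 with $s=3$ gives $m\le2$ in these spaces, which proves (i) and (ii).

For (iii), equation (1) gives $D_{1-\gamma}\ge\gamma^2D$. Along a realization of pattern 0, $D\to\beta$ and $D_{1-\gamma}\to\gamma^2\beta$. Choosing $p$ so that $\beta\downarrow\epsilon$ proves the first assertion.

If both laws have densities, then $F_u$ and $G_u$ are continuous, and $\int(F_u-G_u)^2\,d(F_u-G_u)=0$. Hence $D_\times=D_1+D_0$ and
$$D_{1-\gamma}=(1-\gamma)D_1+\gamma D_0\ge\gamma D.$$
Conversely, realize pattern 1 in a plane of $\mathbb R^d$, and convolve both laws with a Gaussian law whose variance tends to zero sufficiently fast. Strict comparisons are preserved with probability tending to one. By (4), $D\to\beta/3$ and $D_{1-\gamma}\to\gamma\beta/3$. Let $\beta/3\downarrow\epsilon$. ∎

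## Appendix B. Proofs for Section 3

### B.1 Noise bounds

Let $Z_t$ be independent with laws $P_t$, and put $e_{ij}(t)=c_{ij}(t)-P_t(B_{ij})$. For an array $f=(f_{ij})$, write $\|f\|_L^2=L^{-2}\sum_{i,j\le L}f_{ij}^2$. For $M<L$, define weights
$$w_t=\sqrt{\frac{L-M}{ML}}\quad(t\le M),\qquad w_t=-\sqrt{\frac{M}{L(L-M)}}\quad(M<t\le L),$$
and $w_t=0$ for $t>L$. They satisfy $\sum w_t=0$ and $\sum w_t^2=1$, and
$$V(M,L)=\Big\|\sum_t w_tc(t)\Big\|_L^2.$$
For an integer interval $I$, let $X_I=|I|^{-1/2}\sum_{t\in I}e(t)$. The noise in $V(M,L)$ is
$$R_{M,L}=\sum_tw_te(t)=\sqrt{(L-M)/L}\;X_{(0,M]}-\sqrt{M/L}\;X_{(M,L]}. \tag{6}$$

Let $a$ be a deterministic unit vector. Given $Z_i,Z_j$, the variables $e_{ij}(t)$ with $t\notin\{i,j\}$ are independent and centred, and each has range of length one. The other terms contribute at most $\sqrt2$. The inequality of Hoeffding (1963) gives
$$P\Big(\Big|\sum_ta_te_{ij}(t)\Big|>x+\sqrt2\Big)\le2e^{-2x^2}. \tag{7}$$

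There are at most $2T^2$ weight vectors among those of the $X_I$, the $R_{M,L}$ and the balanced windows. Take $x^2=3\log T$. For $T\ge4$, the event $\mathcal G$ that all entries of all these noise arrays are at most $3\sqrt{\log T}$ in absolute value has probability at least $1-4T^{-2}$.

We also need a grid of intervals. Fix an integer $q\ge3$. If $|I|<2q$, set $k=0$. Otherwise choose $k$ with $q\le|I|/2^k<2q$. Let $I'$ be the largest subinterval $(l,r]$ of $I$ with $l,r$ multiples of $2^k$. Then $I\setminus I'$ consists of at most two intervals of length at most $|I|/q$. On $\mathcal G$, entrywise,
$$|X_I|\le|X_{I'}|+6\sqrt{(\log T)/q}. \tag{8}$$
At level $k$, the intervals $I=(0,M]$ produce at most $2q$ intervals $I'$. Those with right endpoint in $(T-K,T]$ produce at most
$$2q(K2^{-k}+2). \tag{9}$$

**Lemma B.1.** Fix $\theta>0$ and let $1\le K\le T$. Consider the intervals that either have the form $(0,M]$, or have right endpoint above $T-K$ and length at least $\theta K$. The maximum of $\|X_I\|_T$ over these intervals is $o_P(\sqrt{\log T})$, uniformly in the laws.

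*Proof.* If $|I|\ge\theta K$, then $K2^{-k}\le2q/\theta$. By (9), only $O_{q,\theta}(\log T)$ intervals $I'$ arise. For each $(i,j)$, (7) gives $\mathbb E\max_{I'}X_{I',ij}^2=O_{q,\theta}(\log\log T)$. Average over $(i,j)$, apply (8), and let $q\to\infty$. ∎

These arguments use only that membership in a ball is a measurable $\{0,1\}$-valued function of three observations. They therefore also apply to balls defined by keys.

### B.2 Proof of Theorem 3.1.1

With no change, $V(M,L)=\|R_{M,L}\|_L^2$, so the first assertion follows from $\mathcal G$.

Under Assumption 3.1, write $\Delta$ also for the array $(\Delta(B_{ij}))$. Then
$$\sum_tw_tc(t)=R_{M,L}+g\Delta,\qquad g=g(M,L)=-\sum_{t>\tau}w_t .$$
We have $g=0$ for $L\le\tau$. By the Cauchy–Schwarz inequality, $g^2\le N$. The positive weights and the negative weights each sum in absolute value to $\{M(L-M)/L\}^{1/2}$, so also $g^2\le L-M$.

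Put $Y=N\|\Delta\|_T^2$. Only the diagonal pairs cause bias, so $|\mathbb EY-\Lambda|\le N/T$. Each $\Delta(B_{ij})^2$ lies in $[0,1]$ and shares an index with at most $4T$ pairs. Hence $\operatorname{Var}Y\le4(N/T)\mathbb EY$, and
$$\sqrt Y=\sqrt\Lambda+o_P(1). \tag{10}$$
For $L>\tau$ we have $\|\cdot\|_L\le(T/\tau)\|\cdot\|_T$, so
$$\sqrt{V(M,L)}\le\|R_{M,L}\|_L+(T/\tau)\,|g|\sqrt{Y/N}. \tag{11}$$

(i) We have $g(\tau,T)^2=\tau N/T$, and $\|R_{\tau,T}\|_T=O_P(1)$ by (7). Thus
$$\sqrt{V(\tau,T)}\ge\sqrt{\tau\Lambda/T}-O_P(1), \tag{12}$$
which proves (i).

(ii) By (10), there is $\eta>0$ such that $(T/\tau)\sqrt Y\le(1-\eta)\sqrt{\zeta_T}$ with probability tending to one. Work on this event and on $\mathcal G$. There are three cases.

- If $L\le\tau$, then $V\le9\log T<\zeta_T$.
- If $L>\tau$ and $L-M<N/400$, then (11) gives $\sqrt V\le(3/\sqrt{10}+1/20)\sqrt{\zeta_T}<\sqrt{\zeta_T}$.
- For all remaining $(M,L)$, equation (6) and Lemma B.1 with $K=N$ give $\max\|R_{M,L}\|_L=o_P(\sqrt{\log T})$. Then (11) gives $\max V<\zeta_T$ with probability tending to one.

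(iii) By (10)–(12) and $\mathcal G$, we have $\hat L>\tau$ with probability tending to one, and $g(\hat M,\hat L)^2\ge(1-o_P(1))N$. For $M\ge\tau$, we have $g^2\le N-(M-\tau)$. For $M<\tau<L$,
$$g^2\le\frac{(L-\tau)^2}{L-M}\le\frac{N^2}{N+\tau-M}.$$
Hence $|\hat M-\tau|=o_P(N)$. ∎

### B.3 Proof of Theorem 3.2.1

Let $U_1,\dots,U_T$ be independent labels with law $\pi$, where $p\in\{0,1/4\}$. Let $c^*(u,v;z)$ indicate that the key of $z$ from $u$ is at most that of $v$, all labels being unprimed. Let $V^*$ be the resulting detection function, and put $K=\lceil T^{0.7}\rceil$.

The next lemma says that, with no change, the largest fluctuation occurs away from the end. It adapts the argument behind the laws of Erdős and Rényi (1970) and Shao (1995) for increments of random walks.

**Lemma B.2.** There is $\kappa=\kappa(p)>0$ such that, with probability tending to one,
$$\max_{L\le T-K}V^*(M,L)\ge0.8\,\kappa\log T,\qquad \max_{L>T-K}V^*(M,L)\le0.75\,\kappa\log T .$$

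*Proof.* In the Hilbert space $L^2(\pi\otimes\pi)$, put
$$\xi(z)=c^*(\cdot,\cdot;z)-\int c^*(\cdot,\cdot;z')\,\pi(dz').$$
Ties between keys have measure zero, so $\xi$ is continuous on $\mathcal U$ and has compact range. The vector $\xi(U_1)$ is centred, nondegenerate and of norm at most one. Hence
$$\kappa=\sup_{h\ne0}4\|h\|^{-2}\log\mathbb E\,e^{\langle h,\xi(U_1)\rangle}$$
lies in $(0,2]$. Let $S_I=\sum_{t\in I}\xi(U_t)$ and $Q_I=\|S_I\|/\sqrt{|I|}$.

*Step 1: a tail bound.* Given $\eta\in(0,1/2)$, choose a finite-rank orthogonal projection $\Pi$ with $\sup_z\|\xi(z)-\Pi\xi(z)\|\le\eta^2$. Choose finitely many unit vectors $h$ in its range such that $\max_h\langle h,f\rangle\ge(1-\eta)\|\Pi f\|$ for all $f$. Chernoff's bound gives $P(\langle h,S_I\rangle>y\sqrt{|I|})\le e^{-y^2/\kappa}$ for $y>0$.

For the remainder we use the inequality of Pinelis (1994): a sum of $n$ independent centred Hilbert-valued vectors of norm at most $b$ has norm above $r$ with probability at most $2e^{-r^2/(2nb^2)}$. Thus
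$$P(Q_I^2>x)\le C_\eta e^{-(1-\eta)^4x/\kappa}+2e^{-x/(2\eta^2)}.$$
Taking $\eta$ small, we obtain, for all $I$ and $x>0$,
$$P(Q_I^2>x)\le Ce^{-x/(1.01\kappa)}. \tag{13}$$

*Step 2: comparison of norms.* We claim that, with probability tending to one,
$$\big|\,\|X_I\|_L^2-Q_I^2\,\big|\le2\quad\text{for all }L\ge T/4\text{ and }I\subset(0,L]\text{ with }|I|\le K. \tag{14}$$
On $\mathcal G$, the pairs $(i,j)$ with $i=j$ or with an index in $I$ contribute $O(K\log T/T)=o(1)$.

Given $(U_t)_{t\in I}$, the other pairs form a $U$-statistic of degree two with kernel $S_I(u,v)^2/|I|$ and mean $Q_I^2$. Each ball defined by keys is a union of at most two intervals of $\mathcal U$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), all these kernels are bounded by $C\log T$ with probability tending to one.

When its kernel obeys this bound, the $U$-statistic deviates from its mean by more than one with conditional probability at most $2\exp(-cT/\log^2T)$ (Hoeffding, 1963). Its normalization differs from that of $\|\cdot\|_L^2$ by a factor $1+O(K/T)$. A union bound over $I$ and $L$ proves (14).

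*Step 3: the upper bound.* Let $L>T-K$. By (6) and Lemma B.1, it suffices to bound $\|X_{(M,L]}\|_L$ for $L-M<K$. By (9), these intervals produce $O_q(K)$ grid intervals $I'$. Since $0.72/1.01>0.7$, (13) shows that all of them have $Q_{I'}^2\le0.72\,\kappa\log T$ with probability tending to one. Apply (14), and then (8) with a sufficiently large fixed $q$.

*Step 4: the lower bound.* Choose a unit vector $h$ and $\lambda>0$ such that
$$\psi(\lambda):=\log\mathbb E\,e^{\lambda\langle h,\xi(U_1)\rangle}>0.9\,\kappa\lambda^2/4 .$$
Put $y=\psi'(\lambda)>0$. The Cramér rate at $y$ is $\lambda y-\psi(\lambda)<y^2/(0.9\kappa)$. By Cramér's theorem, an interval $I$ of length $n=\lceil0.81\,\kappa y^{-2}\log T\rceil$ has $\langle h,S_I\rangle\ge ny$ with probability at least $cT^{-0.9}$.

The range $(T/4,T/2]$ contains order $T/\log T$ disjoint intervals of this length. With probability tending to one, one of them, $I=(M,L]$, therefore has $Q_I^2\ge0.81\,\kappa\log T$. On $\mathcal G$, (6) gives
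$$\sqrt{V^*(M,L)}\ge\sqrt{M/L}\,\|X_I\|_L-3\sqrt{n(\log T)/L}.$$
Now (14) completes the proof. ∎

We return to the theorem. For large $T$ we have $N\le K$. Write $V^0$ for the detection function of the sequence with no change.

*The case $m\ge2$.* Take $p=1/4$, and a realization of pattern 1 if $m=2$ or of pattern 0 if $m=3$. Form the sequence with no change by mapping every $U_t$ through the unprimed curves. Form the sequence with a change by using the primed curves for $t>\tau$.

For each $T$, go far enough along the realization that the following hold:

- $D\ge\epsilon$ and $D_{\tau/T}\le(N/T)^{m-1}$, as Lemma A.2 permits;
- with probability at least $1-1/T$, all comparisons with an unprimed centre, in both sequences, agree with $c^*$.

The second requirement follows from a union bound over triples of distinct indices. Triples with a repeated index agree almost surely, because the laws have no atoms.

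On this event $V^0=V^*$, and the rows $i\le\tau$ of the arrays $\sum_tw_tc(t)$ coincide for the two sequences. The rows $i>\tau$ form a fraction at most $N/\tau$ of all rows. Thus, for $L>\tau$ and on $\mathcal G$,
$$\sqrt{V(M,L)}\le\sqrt{V^0(M,L)}+3\sqrt{N(\log T)/\tau}+(T/\tau)\sqrt Y .$$
Since $\Lambda\le N^m/T^{m-1}\le c_0^m\log T$, (10) yields, with probability tending to one and for all $L>\tau$,
$$\sqrt{V(M,L)}\le\sqrt{V^0(M,L)}+2\sqrt{c_0^m\log T}. \tag{15}$$

*The case $m=1$.* Let $\mu$ and $\nu$ be uniform on $[0,1/2]$ and $[3/2,2]$, regarded as arcs in the case of the circle. Then $D=2/3$. Let the two sequences share their first $\tau$ observations. The sequence with no change has $V^0=V^*$ with $p=0$.

Entries of the two arrays with $i,j\le\tau$ differ by at most $\sum_{t>\tau}|w_t|\le\sqrt N$. The other entries form a fraction at most $2N/\tau$, and on $\mathcal G$ they are at most $3\sqrt{\log T}+\sqrt N$ in absolute value. Since $N\le c_0\log T$, (15) holds again.

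*Conclusion.* In both cases $V=V^0$ for $L\le\tau$. Choose $c_0<1$ so that $2\sqrt{c_0}<\sqrt{0.8\kappa}-\sqrt{0.75\kappa}$ for both values of $p$. By Lemma B.2 and (15), with probability tending to one, both functions attain their maxima only on $L\le T-K$. They are equal there. ∎

### B.4 Proof of Theorem 3.3.1

Say that a window *straddles* a change-point $\tau$ if it contains both $\tau$ and $\tau+1$. On $\mathcal G$, every significant window straddles a change-point. Disjoint windows straddle different change-points, so at most $k$ windows are kept.

Fix a change-point $\tau$, and let $\Delta$ be the difference of the adjacent laws. On $\mathcal G$,
$$\sqrt{W(\tau,n_0)}\ge\Big\{\frac1{8n_0}\sum_{i,j\in(\tau-n_0,\tau+n_0]}\Delta(B_{ij})^2\Big\}^{1/2}-3\sqrt{\log T}.$$
One of $D_0,D_1$ is at least $\epsilon/2$. The average of $\Delta(B_{ij})^2$ over $i\ne j$ in the corresponding half of the window is a $U$-statistic with that mean and with kernel in $[0,1]$. By Hoeffding's representation of a $U$-statistic as an average of independent sums, and the multiplicative Chernoff bound, it falls below $\epsilon/4$ with probability at most
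$$\exp(-\lfloor n_0/2\rfloor\epsilon/16)\le T^{-36}.$$
Otherwise the expression in braces is at least $(n_0-1)\epsilon/32>36\log T$, and the window is significant.

With probability at least $1-5T^{-2}$, $\mathcal G$ holds and these windows are significant for all change-points. Each of them then meets a kept window of length at most $2n_0$. That kept window lies in $(\tau-3n_0,\tau+3n_0)$, so $\tau$ is the only change-point it can straddle. Its midpoint is therefore within $n_0$ of $\tau$. This accounts for $k$ distinct kept windows. ∎
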